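# Differential independence of spike-train spectrum and susceptibility in the white-noise leaky integrate-and-fire neuron, and an exception for shot noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindner's fluctuation-dissipation relation (FDR) for the leaky integrate-and-fire (LIF) neuron uses the membrane voltage to connect the spike-train spectrum with the firing-rate susceptibility. I determine when the voltage can be dropped, admitting as a relation any algebraic differential equation in the frequency at fixed parameters. i) For white noise, no such equation links the spectrum with the real and imaginary parts of the susceptibility. Three known relations therefore generate all relations among the spectra and susceptibilities of spike train and voltage. ii) For white noise and a mean input different from reset and threshold, exponentially windowed spike-train spectra yield a relation for the susceptibility if and only if at least three of the windows' decay rates are integer multiples of the inverse membrane time constant. iii) For excitatory shot noise with exponential amplitudes and reset to rest, spectrum and susceptibility are related if and only if the mean number of input pulses per membrane time constant is an integer. The relation is then linear and explicit.

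---

In thermal equilibrium, the power spectrum of an observable is a simple multiple of the imaginary part of its susceptibility. A relation of this kind for spike trains would be valuable, because spike times are much easier to record than the subthreshold voltage. Lindner [1] found exact FDRs for integrate-and-fire neurons, and these have since been extended to refractory periods [2], shot noise [3], and the voltage response [4]. All of these FDRs contain voltage statistics.

The basic case is the LIF model

$$\dot v=-v+\mu+s(t)+\sqrt{2D}\,\xi(t),\qquad D>0,\tag{1}$$

with white Gaussian noise $\xi$ and a weak signal $s$. The unit of time is the membrane time constant. At the threshold $v_T$ a spike is added to the spike train $x(t)$, and $v$ restarts at $v_R<v_T$. With $\Delta=v_T-v_R$, the spontaneous spectra $S_{xx},S_{xv},S_{vv}$ and the susceptibilities $\chi_x,\chi_v$ obey

$$2D\chi_x=\Delta S_{xx}+(1+i\omega)S_{xv},\tag{2}$$

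$$(1-i\omega)\chi_v=1-\Delta\chi_x,\tag{3}$$

$$(1+\omega^2)S_{vv}=\Delta^2S_{xx}+2D\,(1-2\Delta\operatorname{Re}\chi_x).\tag{4}$$

Equation (2) is Lindner's FDR. Equations (3) and (4) are due to Klett and Lindner [4].

Both $S_{xx}$ and $\chi_x$ are known explicitly [5,6]. Put $\lambda=-i\omega$ and $z_{T/R}=(\mu-v_{T/R})/\sqrt D$, and let

$$I(\lambda,z)=\int_0^\infty u^{\lambda-1}e^{-u^2/2-zu}\,du=\Gamma(\lambda)\,e^{z^2/4}\,\mathcal D_{-\lambda}(z),$$

continued meromorphically in $\lambda$, where $\mathcal D$ is the parabolic cylinder function. Set $a=I(\cdot,z_T)$, $b=I(\cdot,z_R)$ and $c=a-b$. An integer subscript on a scalar function denotes a shift, as in $c_n(\lambda)=c(\lambda+n)$. With the firing rate $r_0$ and $\chi(\lambda)=\chi_x(\omega)$, the known formulas read

$$S_{xx}=r_0\,[1+M(\lambda)+M(-\lambda)],\qquad M=\frac bc,\qquad \chi=\frac{r_0}{\sqrt D\,(\lambda+1)}\,\frac{c_1}{c_0}.\tag{5}$$

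Here $M$ is the Laplace transform of the spike-triggered firing rate, and $F=b/a=M/(1+M)$ is that of the interspike-interval density.

Lindner observed that $S_{xx}$ and $\chi_x$ resemble each other but do not seem to be expressible through one another, and he made the same remark about shot noise [1]. Here I prove a strong form of the first observation, find how much windowed spike-train data is needed to get around it, and give exceptions to the second. The method rests on two facts: i) the leak makes $a$ and $b$ satisfy linear recurrences in $\lambda$; ii) the differential relations among solutions of recurrences are controlled by a Galois group.

The second fact underlies modern proofs of Hölder's theorem that $\Gamma$ satisfies no algebraic differential equation [7–9]. General theorems of this type are known for a single solution of a recurrence [10]. The present problem requires the joint independence of solutions of several recurrences, evaluated at both $\lambda$ and $-\lambda$.

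***What counts as a relation.–*** Let $\mathcal K$ be the field generated by all meromorphic functions $h\neq0$ for which $h(\lambda+2)/h(\lambda)$ is rational, together with their derivatives. It contains the rational functions, all exponentials $e^{\gamma\lambda}$, and $\Gamma(\gamma\pm\lambda)$ and $\Gamma(\gamma\pm\lambda/2)$. Model parameters are fixed, so constants may depend on them in any way.

A *relation* among meromorphic functions is a nontrivial polynomial identity in the functions and finitely many of their derivatives, with coefficients in $\mathcal K$. A relation that holds on a frequency interval holds for all $\lambda$. Functions without a relation are called *independent*. Independence passes from one $n$-tuple to another if the first is algebraic over the field generated by $\mathcal K$ and the second. This is the invariance of the differential transcendence degree [11].

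The tool is a variant of the Galois criteria of Refs. [8,9,12]. It is proved in the Appendix.

**Lemma.** *Let $A^{(1)},\dots,A^{(p)}\in GL_2(\mathbb C(\lambda))$ satisfy the following conditions.*

*(a) Each is a rational scalar multiple of a polynomial matrix whose determinant has degree one.*

*(b) For no $j$ is there a rational vector $P\ne0$ with $A^{(j)}(\lambda+1)A^{(j)}(\lambda)P(\lambda)$ parallel to $P(\lambda+2)$.*

*(c) No two are equivalent. That is, for $i\ne j$ there are no $T\in GL_2(\mathbb C(\lambda))$ and $\kappa\in\mathbb C(\lambda)$ with $T(\lambda+1)A^{(i)}=\kappa A^{(j)}T$.*

*For each system $Y(\lambda+1)=A^{(j)}Y(\lambda)$, select either both components of a nonzero meromorphic solution, or three entries of a meromorphic solution matrix with nonzero determinant. Then all selected functions together are independent.*

Two tests will verify (b) and (c).

The first test concerns the zero $\lambda^{(j)}$ of the determinant in (a). Take determinants in an equivalence and add up the orders of both sides over $\lambda^{(i)}+\mathbb Z$. The contributions of $\det T$ cancel, and scalar factors contribute an even number. Equivalent systems therefore have $\lambda^{(i)}-\lambda^{(j)}\in\mathbb Z$.

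The second test concerns large $\lambda$. A recurrence $J_2+\mathsf p J_1=\mathsf q J_0$ is a system for $Y=(J_0,J_1)$. The line spanned by $(1,\rho)$ is invariant if $\rho\,(\rho_1+\mathsf p)=\mathsf q$. Suppose this equation has two distinct solutions $\rho^\pm$ in the field of formal Laurent series in $\lambda^{-1/2}$. They diagonalize the system, and the ratio of the diagonal entries is $\theta=\rho^+/\rho^-$.

Every nonzero formal series $g$ satisfies $g_n/g_0=1+O(1/\lambda)$. In the diagonal basis, a third line $(1,g)$ invariant under two steps would require $\theta_0\theta_1=g_0/g_2$. Hence no third line exists if

$$\theta_0\theta_1\neq1+O(1/\lambda).\tag{6}$$

In that case (b) holds provided neither $\rho^+$ nor $\rho^-$ is rational. An equivalence between two such systems must match their invariant lines, so it forces

$$\theta^{(i)}=(\theta^{(j)})^{\pm1}\,[1+O(1/\lambda)].\tag{7}$$

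Finally, $Y(\gamma+\lambda)$ solves the system with matrix $A(\gamma+\lambda)$ and ratio $\theta(\gamma+\lambda)$. The reflected function $Y(\gamma-\lambda)$ solves the system with matrix $A(\gamma-\lambda-1)^{-1}$ and ratio $1/\theta(\gamma-\lambda-1)$. Both operations preserve (a), (b) and (6).

***LIF model with white noise.–*** Integration by parts gives

$$a_2+z_Ta_1=\lambda a_0,\qquad b_2+z_Rb_1=\lambda b_0.\tag{8}$$

Consider this recurrence for a real parameter $z\ne0$. Its matrix has determinant $-\lambda$, so (a) holds. Solving $\rho(\rho_1+z)=\lambda$ order by order yields

$$\rho^\pm=\pm\sqrt\lambda-\frac z2+O(\lambda^{-1/2}),\qquad \theta=-\Big[1-\frac z{\sqrt\lambda}+O(1/\lambda)\Big].$$

Condition (6) holds and neither $\rho^\pm$ is rational, which proves (b).

Reflection replaces $z$ by $\pm iz$ in $\theta$. By (7), two of the systems for $I(\gamma\pm\lambda,z)$ can be equivalent only if they have the same sign of $\lambda$ and the same $|z|$. By the first test, their values of $\gamma$ must then differ by an integer. This leads to the following statement.

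$(\ast)$ *Let $z_Tz_R\neq0$, and take finitely many $\gamma\in\mathbb C$ that are distinct modulo $\mathbb Z$. The functions $F$, $a_1/a_0$, $b_1/b_0$, evaluated at all the arguments $\gamma+\lambda$ and $\gamma-\lambda$, are together independent.*

If $z_R\ne-z_T$, all the systems are inequivalent. The Lemma then makes $a_0,a_1,b_0,b_1$ at all these arguments independent, and $(\ast)$ follows.

If $z_R=-z_T$, then $a$ and $e^{i\pi\lambda}b$ solve the same recurrence. Their solution matrix has determinant $-e^{i\pi\lambda}h$, where $h=a_0b_1+a_1b_0$ is positive for $\lambda>0$. The Lemma makes $a_0,a_1,b_0$ at all the arguments independent. By (8), $h_1=\lambda h_0$, so $h\in\mathcal K$. Since $h=a_0^2F\,(a_1/a_0+b_1/b_0)$, the functions $a_0,a_1,b_0$ are algebraic over $\mathcal K$ and the triple in $(\ast)$. This proves $(\ast)$ in the second case too.

**Theorem 1.** *For the model (1) with any $\mu$, $D>0$ and $v_R<v_T$, the functions $S_{xx}$, $\operatorname{Re}\chi_x$ and $\operatorname{Im}\chi_x$ are independent. Every relation among $S_{xx},S_{xv},S_{vv},\chi_x,\chi_v$ and their complex conjugates is a consequence of Eqs. (2)–(4), their conjugates and their derivatives.*

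*Proof.* First I show that $M(\pm\lambda)$ and $\chi(\pm\lambda)$ are independent. If $z_Tz_R\ne0$, use

$$\frac{c_1}{c_0}=\frac{a_1/a_0-F\,b_1/b_0}{1-F}.$$

The triple $(M,\chi,b_1/b_0)$ thus generates the same field as the triple in $(\ast)$, which applies with $\gamma=0$.

If $z_T=0$, then $a_2=\lambda a_0$, so $a\in\mathcal K$. The pair $(M,\chi)$ now generates the same field over $\mathcal K$ as $(b_0,b_1)$. Because $z_R\neq0$, the Lemma applies to the systems for $b(\pm\lambda)$. The case $z_R=0$ is the same with $a$ and $b$ exchanged.

By (5), $M(-\lambda)$ may be replaced by $S_{xx}$ in this independent family. For real $\omega$ we have $\chi(-\lambda)=\chi_x^*$, which gives the first claim.

Equations (2)–(4) express $S_{xv}$, $\chi_v$, their conjugates and $S_{vv}$ through $S_{xx},\chi_x,\chi_x^*$. Insert these expressions into any relation. The result is an identity among independent functions, so it is the zero polynomial. The relation therefore lies in the differential ideal generated by Eqs. (2)–(4) and their conjugates. ∎

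The theorem excludes more than polynomial formulas. Start from $S_{xx}$ and elements of $\mathcal K$, and apply finitely many of the following operations:

- arithmetic operations and roots;
- differentiation and indefinite integration;
- substitution into analytic functions that satisfy algebraic differential equations, such as $\exp$, $\log$, $\operatorname{erfc}$, or Bessel functions of fixed order.

By the standard closure properties [11,13], the result satisfies an algebraic differential equation over the differential field generated by $\mathcal K$ and $S_{xx}$. It therefore cannot equal $\chi_x$, its modulus or its phase on any frequency interval. Likewise, $S_{xx}$ cannot be built from $\chi_x$ and $\chi_x^*$.

To get around Theorem 1, one can supply other transforms of the spike-train correlation function. For $\operatorname{Re}\gamma>0$, the function $M(\gamma-i\omega)$ is the one-sided Fourier transform of the spike-triggered rate with the window $e^{-\gamma\tau}$. At $\gamma=0$ it gives $S_{xx}$ and its Kramers–Kronig partner, and imaginary $\gamma$ gives these at displaced frequencies. Other $\gamma$ are defined by continuation.

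For $\gamma=0,1,2$, insert $a=(1+M)c$ and $b=Mc$ into (8):

$$(1+M_2)c_2+z_T(1+M_1)c_1=\lambda(1+M_0)c_0,\qquad M_2c_2+z_RM_1c_1=\lambda M_0c_0.$$

Eliminating $c_2$ and using (5) gives

$$\chi=\frac{r_0\lambda}{\lambda+1}\;\frac{M_0-M_2}{(\mu-v_R)M_1-(\mu-v_T)M_2+\Delta\,M_1M_2}.\tag{9}$$

This FDR contains neither a voltage spectrum nor the noise intensity, but it needs three windows. That number is optimal.

**Theorem 2.** *In the model (1), let $\mu\notin\{v_R,v_T\}$, and let $\Lambda\subset\mathbb C$ be finite. Consider the differential field generated by $\mathcal K$ and all $M(\gamma\pm\lambda)$ with $\gamma\in\Lambda$. Then $\chi$ satisfies a nontrivial algebraic differential equation over this field if and only if $\Lambda$ contains at least three integers. For any three distinct integers $l,m,n$, the susceptibility is a rational function of $\lambda,M_l,M_m,M_n$.*

*Proof.* By (8), all the $a_k$ with $k\in\mathbb Z$ lie in a vector space over $\mathbb C(\lambda)$ that is spanned by any two consecutive ones. By $(\ast)$, this space has dimension two.

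In fact any two, $a_m$ and $a_n$ with $m<n$, form a basis. To see this, expand $a_k$ in $a_m,a_{m+1}$. The coefficient $d^{(k)}$ of $a_{m+1}$ obeys

$$d^{(k+2)}=-z_Td^{(k+1)}+(\lambda+k)d^{(k)},\qquad d^{(m)}=0,\quad d^{(m+1)}=1.$$

For real $\lambda>-m$ and $k>m$, induction shows that $d^{(k)}$ is nonzero and has the sign of $(-z_T)^{k-m-1}$. The same argument applies to $b$.

Fix $m\ne n$, put $\varrho=a_n/a_m$, and write

$$a_k=\alpha^{(k)}a_m+\beta^{(k)}a_n,\qquad b_k=\tilde\alpha^{(k)}b_m+\tilde\beta^{(k)}b_n$$

with rational coefficients. The triple $(F_m,F_n,\varrho)$ generates the same field as $(F,a_1/a_0,b_1/b_0)$, so it is independent.

For a third integer $l$,

$$F_l=\frac{\tilde\alpha^{(l)}F_m+\tilde\beta^{(l)}F_n\,\varrho}{\alpha^{(l)}+\beta^{(l)}\varrho}.$$

All four coefficients are nonzero by the basis property, and $F_m,F_n$ are independent. This Möbius function of $\varrho$ is therefore invertible. Hence $\varrho$, and with it $\chi$, is rational in $\lambda,F_l,F_m,F_n$. Since $F=M/(1+M)$, sufficiency follows.

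Now suppose that $\Lambda$ contains no integers other than possibly $m$ and $n$. We have

$$\frac{c_1}{c_0}=\frac{(\alpha^{(1)}-\tilde\alpha^{(1)}F_m)+(\beta^{(1)}-\tilde\beta^{(1)}F_n)\varrho}{(\alpha^{(0)}-\tilde\alpha^{(0)}F_m)+(\beta^{(0)}-\tilde\beta^{(0)}F_n)\varrho}.$$

The determinant of this Möbius function is a polynomial in $F_m,F_n$. Its constant term is nonzero because $a_0,a_1$ form a basis. So $(M_m,M_n,\chi)$ generates the same field as the triple in $(\ast)$ at the argument $\lambda$.

Choose representatives of $\Lambda\cup\{0\}$ modulo $\mathbb Z$, including $0$. Every supplied function other than $M_m$ and $M_n$ is rational in $\lambda$ and in a triple at one of the other arguments $\gamma\pm\lambda$. By $(\ast)$, the functions $M_m,M_n,\chi$ and all those triples are together independent. Hence $\chi$ satisfies no equation of the stated kind. ∎

In particular, knowing $S_{xx}$ and its Kramers–Kronig partner at finitely many displaced real frequencies $\omega+\Omega$ does not help.

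***LIF model with shot noise.–*** The second model is

$$\dot v=-v+s(t)+\sum_k w^{(k)}\delta(t-t^{(k)}),\qquad v_R=0<v_T.\tag{10}$$

The input times form a Poisson process of rate $\nu>0$, and the amplitudes are independent and exponentially distributed with mean $w$. The reset is at the resting potential. Put $y=v_T/w$.

Exact spectra and responses for exponential shot noise were obtained in Refs. [14,15]. I rederive the form needed here by the generating-function method of Ref. [14].

Let $s=0$ and $W(t,u)=(1-u)^\nu\langle e^{uv(t)/w}\rangle$ for $0\le u\le1$. The threshold is crossed only by jumps, and the overshoot is again exponential. With the instantaneous firing rate $r(t)$, this gives

$$\partial_tW+u\,\partial_uW=-r(t)\psi(u),\qquad \psi(u)=(1-u)^{\nu-1}e^{yu}-(1-u)^\nu.\tag{11}$$

Redefine

$$a=\int_0^1u^{\lambda-1}(1-u)^{\nu-1}e^{yu}\,du,\qquad b=\int_0^1u^{\lambda-1}(1-u)^{\nu}\,du,\qquad c=a-b.$$

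For $\operatorname{Re}\lambda>0$, multiply (11) by $e^{-\lambda t}u^{\lambda-1}$ and integrate over $t$ and $u$. The boundary terms in $u$ vanish, leaving

$$c(\lambda)\int_0^\infty e^{-\lambda t}r(t)\,dt=\int_0^1u^{\lambda-1}W(0,u)\,du.\tag{12}$$

Starting at the reset point gives $M=b/c$.

A pulse $s=\varepsilon\delta(t)$ multiplies the stationary function $W_{\rm st}$ by $e^{u\varepsilon/w}$. The mass it pushes across the threshold is $o(\varepsilon)$, because the stationary density vanishes there. Differentiating (12) with respect to $\varepsilon$ gives $wc\chi=\int_0^1u^\lambda W_{\rm st}\,du$. Since $uW_{\rm st}'=-r_0\psi$, integration by parts turns this integral into $r_0c_1/(\lambda+1)$. The spike train is a renewal process, so Eq. (5) holds with $\sqrt D$ replaced by $w$.

Below, $(\lambda)_j=\lambda(\lambda+1)\cdots(\lambda+j-1)$ is the rising factorial.

**Theorem 3.** *In the model (10), $S_{xx}$, $\operatorname{Re}\chi_x$ and $\operatorname{Im}\chi_x$ are independent if $\nu$ is not an integer. If $\nu$ is a positive integer, then, with $\lambda=-i\omega$,*

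$$S_{xx}=r_0+2\operatorname{Re}\frac{v_T(\lambda+1)Q(\lambda)\,\chi_x+r_0\lambda\,Q(\lambda+1)}{\lambda H(\lambda)},\tag{13}$$

*where*

$$Q(\lambda)=\sum_{j=0}^{\nu-1}\binom{\nu-1}{j}\frac{(\lambda)_j}{y^j},\qquad H(\lambda)=\frac{e^y(\lambda+1)_\nu}{\nu\,y^{\nu-1}}-Q(\lambda+1)-\frac{y\,Q(\lambda)}{\lambda+\nu+1}.$$

*Proof.* The beta function $b$ satisfies $b_1=\lambda b_0/(\lambda+\nu+1)$, so $b\in\mathcal K$. Hence $(M,\chi)$ and $(a_0,a_1)$ generate the same field over $\mathcal K$. Integrating the derivative of $u^\lambda(1-u)^\nu e^{yu}$ gives

$$ya_2+(\lambda+\nu-y)a_1=\lambda a_0.$$

The matrix $A$ of this recurrence is polynomial with determinant $-\lambda/y$, so (a) holds. Two formal solutions of $\rho\,(y\rho_1+\lambda+\nu-y)=\lambda$ are

$$\rho^+=1-\frac\nu\lambda+O(\lambda^{-2}),\qquad \rho^-=-\frac\lambda y\Big[1+\frac{\nu-1}\lambda+O(\lambda^{-2})\Big].$$

Thus $\theta\sim-y/\lambda$, and (6) holds. The reflected system has ratio $\sim\lambda/y$, which matches neither $\theta$ nor $1/\theta$. By (7), the two systems are inequivalent.

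Suppose that $\rho^+$ or $\rho^-$ is rational. Span its line by a vector $P$ of coprime polynomials, so that $AP=\kappa P(\lambda+1)$ with rational $\kappa$. Since $P$ never vanishes, $\kappa$ is a polynomial whose zeros are zeros of $\det A$. So $\kappa$ is a monomial.

The first component of this equation gives $\rho=\kappa\,[1+d/\lambda+O(\lambda^{-2})]$, where $d\ge0$ is the degree of the first entry of $P$. This is impossible for $\rho^+$, and for $\rho^-$ it requires $\nu=d+1$. For noninteger $\nu$, condition (b) therefore holds. The Lemma makes $M(\pm\lambda),\chi(\pm\lambda)$ independent, and the first claim follows as in Theorem 1.

Now let $\nu$ be a positive integer. The function $E=\int_0^1u^{\lambda-1}e^{yu}du$ satisfies $yE_1+\lambda E_0=e^y$. Expanding $(1-u)^{\nu-1}$ shows that $a-QE$ is a polynomial in $\lambda$. It follows that $yQ_0a_1+\lambda Q_1a_0$ is a polynomial as well.

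As $\lambda\to+\infty$, we have $a\sim(\nu-1)!\,e^y\lambda^{-\nu}$ and $Q\sim(\lambda/y)^{\nu-1}$. The polynomial is therefore constant:

$$yQ_0a_1+\lambda Q_1a_0=(\nu-1)!\,y^{1-\nu}e^y.$$

Substituting $a=b+c$ and $b=\nu!/(\lambda)_{\nu+1}$ gives

$$yQ_0c_1+\lambda Q_1c_0=\lambda Hb_0.$$

Here $H\not\equiv0$, since it grows like $\lambda^\nu$. Divide by $c_0$ and use $yc_1/c_0=v_T(\lambda+1)\chi/r_0$. This shows that the fraction in (13) equals $r_0M$, which proves (13). ∎

For one input pulse per membrane time constant on average, Eq. (13) becomes

$$S_{xx}(\omega)=r_0+2\operatorname{Re}\frac{r_0+v_T(1+i/\omega)\,\chi_x(\omega)}{e^y(1-i\omega)-1-y/(2-i\omega)}.\tag{14}$$

As in equilibrium, the spectrum follows linearly from the susceptibility at the same frequency. At any nearby noninteger rate there is no relation at all, even with nonlinear terms and derivatives.

***Conclusions.–*** For the white-noise LIF model, the voltage term in Lindner's FDR cannot be removed within the class of algebraic differential relations, and Eqs. (2)–(4) exhaust such relations among the five standard spectral functions. Windowed spike-train statistics can replace the voltage. When the mean input differs from reset and threshold, this takes three windows tuned to the membrane time constant. For the shot-noise model (10), Lindner's remark holds at every noninteger input rate and fails at every integer one.

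These results concern exact identities in the frequency at fixed parameters. They do not restrict approximations, inequalities, or identities that involve derivatives with respect to parameters. I have not treated shot noise with other reset points, dichotomous or escape noise, or the adapting exponential model of Ref. [1].

***Appendix: proof of the Lemma.–*** The idea of treating derivatives as solutions of a larger recurrence is taken from Ref. [8], and the use of Goursat's lemma for products follows Ref. [16].

Suppose that $\Psi=0$ is a relation. After clearing denominators, its coefficients are polynomials in finitely many generators $h$ of $\mathcal K$ and their derivatives. Let $k\ge1$ bound the order of all derivatives that occur.

Choose $\lambda_0$ so that all functions and matrices involved are regular on $\lambda_0+\mathbb Z$. Require also that the following vanish nowhere on this set: the generators $h$, the $\det A^{(j)}$, the solution vectors, the determinants of the solution matrices, and one coefficient of $\Psi$. Only countably many $\lambda_0$ are excluded.

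Put $R=\mathbb C[\epsilon]/(\epsilon^{k+1})$. Replace each function $\varphi$ by the sequence $n\mapsto\varphi(\lambda_0+n+\epsilon)\in R$, which records its derivatives up to order $k$. The given systems, the two-step recurrences of the generators $h$, and the recurrence of $(-1)^n$ together form one linear system over $\mathbb C(n)$.

Identify sequences that agree for large $n$. Let $\mathcal P$ be the $\mathbb C(n)$-algebra generated by the entries and the inverse determinant of a fundamental matrix of sequences. Let $G$ be the group of its $\mathbb C(n)$-automorphisms that commute with the shift. I use the following facts from Ref. [17] (Chap. 1, in particular Props. 1.20 and 1.21, and Prop. 4.1; see also Ref. [18]).

- (G1) $\mathcal P$ is a Picard–Vessiot ring. Its Galois group $G$ is a linear algebraic group with fixed ring $\mathbb C(n)$, and $G$ restricts onto the Galois group of each subsystem.
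- (G2) The Galois group of a system over $\mathbb C(n)$ has a cyclic group of connected components. A rational change of basis puts the system matrix into the $\mathbb C(n)$-points of that Galois group.

Let $\Phi^{(j)}(n)\in GL_2(R)$ be a fundamental matrix of the $j$th system. An element $g\in G$ acts by $\Phi^{(j)}\mapsto\Phi^{(j)}g^{(j)}$ with a constant matrix $g^{(j)}\in GL_2(R)$.

*Step 1: modulo $\epsilon$, $G$ maps onto each factor $PGL_2(\mathbb C)$.* Otherwise, by (G2), the image is finite cyclic or has a nontrivial solvable identity component. In both cases it preserves a set of one or two lines. By (G2), $A^{(j)}$ is then triangular or antidiagonal in some rational basis. The two-step matrix is triangular in that basis, contradicting (b).

*Step 2: modulo $\epsilon$, $G$ maps onto $PGL_2(\mathbb C)^p$.* Suppose it does not map onto some pair of factors $i\ne j$. By Goursat's lemma, the image is the graph of an automorphism of the simple algebraic group $PGL_2$. Such an automorphism is conjugation by a constant matrix $C$. At $\epsilon=0$, the group $G$ then multiplies $U=\Phi^{(j)}C(\Phi^{(i)})^{-1}$ only by scalars.

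By (G1), conjugation by $U$ is an automorphism of the $2\times2$ matrix algebra over $\mathbb C(n)$. By the Skolem–Noether theorem, it is conjugation by a rational matrix $T$. The identity $U(n+1)A^{(i)}=A^{(j)}U(n)$ then holds for $T$ up to a scalar, contradicting (c).

So, for each $i\neq j$, the image contains elements with trivial $i$th component and arbitrary $j$th component. Since $PGL_2$ is perfect, their iterated commutators generate the $j$th factor.

*Step 3: modulo $\epsilon^2$, $G$ maps onto each factor $PGL_2(\mathbb C[\epsilon]/\epsilon^2)=\mathfrak{sl}_2\rtimes PGL_2(\mathbb C)$.* Drop the index $j$. The image meets $\mathfrak{sl}_2$ in an invariant subspace, which is zero or everything. Suppose it is zero. Then the image is a Levi subgroup and hence conjugate to $PGL_2(\mathbb C)$.

After a constant change of $\Phi$, every $g$ is, modulo $\epsilon^2$, a scalar times a matrix free of $\epsilon$. The traceless part $B$ of $(\partial_\epsilon\Phi)\Phi^{-1}|_{\epsilon=0}$ is then $G$-invariant. By (G1), it is a rational function of $\lambda=\lambda_0+n$.

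Differentiating the recurrence for $\Phi$ and taking traceless parts gives

$$B(\lambda+1)A-AB(\lambda)=A'-\frac{A}{2(\lambda-\lambda_*)}.\tag{15}$$

Scalar factors of $A$ drop out. So $A$ may be taken to be the polynomial matrix in (a), with $\lambda_*$ the zero of its determinant. Equation (15) is the projective integrability condition of Ref. [12].

For $\lambda\ne\lambda_*$, Eq. (15) shows that $B$ is regular at $\lambda$ exactly when it is regular at $\lambda+1$. Now $B$ has finitely many poles. Moving in from the left shows that it is regular at $\lambda_*$, and moving in from the right shows that it is regular at $\lambda_*+1$. The left side of (15) is thus regular at $\lambda_*$. The right side has a pole there, since $A(\lambda_*)=0$ would give $\det A$ a double zero. This contradiction completes Step 3.

*Step 4: the commutator subgroup $G'$ of the identity component $G^\circ$ maps onto $SL_2(R)^p$ and fixes the generators $h$.* Let $\mathfrak s=\mathfrak{sl}_2^p$, and let $\mathfrak g\subset\mathfrak s\otimes R$ be the Lie algebra of the image of $G$ in $PGL_2(R)^p$. By Step 2, $\mathfrak g$ reduces to $\mathfrak s$ modulo $\epsilon$.

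The elements $X\in\mathfrak s$ with $\epsilon X\in\mathfrak g$ modulo $\epsilon^2$ form an ideal of $\mathfrak s$. If this ideal omitted a summand, Step 3 would make $\mathfrak{sl}_2\otimes\mathbb C[\epsilon]/\epsilon^2$ a quotient of $\mathfrak s$. That is impossible, because this algebra is not semisimple. So the ideal is all of $\mathfrak s$.

Since $[\mathfrak s,\mathfrak s]=\mathfrak s$, repeated brackets show that $\mathfrak g$ contains an element $\epsilon^mX+O(\epsilon^{m+1})$ for every $X\in\mathfrak s$ and $m\le k$. Hence $\mathfrak g=\mathfrak s\otimes R$. This Lie algebra is perfect, so $G'$ maps onto $PGL_2(R)^p$. The image of $G'$ in $GL_2(R)^p$ lies in the connected group $SL_2(R)^p$ and has the same dimension, so the two are equal.

For a generator $h$ and $g\in G^\circ$, the sequence $g(h)/h$ has period two. The group $G^\circ$ fixes $(-1)^n$ and hence all such sequences. Thus $g\mapsto g(h)/h$ is a homomorphism to an abelian group, and it is trivial on $G'$.

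*Step 5: contradiction.* Write each selected solution as $\Phi^{(j)}\eta^{(j)}$. Here $\eta^{(j)}$ is a constant vector that is nonzero modulo $\epsilon$, or a constant invertible matrix. Apply $G'$ to the identity $\Psi=0$. For every $g\in SL_2(R)^p$, the identity holds at all sufficiently large $n$ with the solutions replaced by $\Phi^{(j)}(n)g^{(j)}\eta^{(j)}$.

For each $N$, the set of $g$ for which it holds at all $n\ge N$ is Zariski closed. An irreducible complex variety is not a countable union of proper closed subsets. Hence a single $n$ works for all $g$.

At this $n$, the quantities $\Phi^{(j)}(n)g^{(j)}\eta^{(j)}$ vary independently for different $j$. Each runs through all vectors that are nonzero modulo $\epsilon$, or through all matrices with a given invertible determinant. The selected entries and their first $k$ derivatives therefore fill a dense subset of affine space. So every coefficient of $\Psi$ vanishes at $\lambda_0+n$, contrary to the choice of $\lambda_0$. ∎

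---

[1] B. Lindner, Phys. Rev. Lett. **129**, 198101 (2022); arXiv:2204.00549.

[2] F. Puttkammer and B. Lindner, Biol. Cybern. **118**, 7 (2024).

[3] J. Stubenrauch and B. Lindner, Phys. Rev. X **14**, 041047 (2024); arXiv:2405.13508.

[4] K. Klett and B. Lindner, arXiv:2503.07434 (2025), Eqs. (16) and (53).

[5] N. Brunel, F. S. Chance, N. Fourcaud, and L. F. Abbott, Phys. Rev. Lett. **86**, 2186 (2001); B. Lindner and L. Schimansky-Geier, *ibid.* **86**, 2934 (2001).

[6] B. Lindner, *Coherence and Stochastic Resonance in Nonlinear Dynamical Systems* (Logos, Berlin, 2002).

[7] O. Hölder, Math. Ann. **28**, 1 (1887).

[8] C. Hardouin, *Hypertranscendance et groupes de Galois aux différences*, arXiv:math/0609646 (2006).

[9] C. Hardouin and M. F. Singer, Math. Ann. **342**, 333 (2008).

[10] B. Adamczewski, T. Dreyfus, and C. Hardouin, J. Amer. Math. Soc. **34**, 475 (2021).

[11] E. R. Kolchin, *Differential Algebra and Algebraic Groups* (Academic Press, New York, 1973), Chap. II.

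[12] C. E. Arreche and M. F. Singer, J. Algebra **480**, 423 (2017); T. Dreyfus, C. Hardouin, and J. Roques, *Hypertranscendence of solutions of Mahler equations*, arXiv:1507.03361.

[13] L. A. Rubel, Amer. Math. Monthly **96**, 777 (1989).

[14] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[15] F. Droste and B. Lindner, J. Comput. Neurosci. **43**, 81 (2017).

[16] K. A. Ribet, Amer. J. Math. **98**, 751 (1976).

[17] M. van der Put and M. F. Singer, *Galois Theory of Difference Equations*, Lecture Notes in Mathematics 1666 (Springer, Berlin, 1997).

[18] M. Wibmer, *Skolem–Mahler–Lech type theorems and Picard–Vessiot theory*, arXiv:1203.1449, Prop. 2.4 and Remark 2.5.
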